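# SHARP LIMITS OF DECOMPOSITION AND FIRST-ORDER METHODS FOR THE LARGE-SCALE CARDINALITY CONSTRAINED MEAN-VARIANCE MODEL WITH GAUSSIAN DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

The cardinality constrained mean-variance (CCMV) model is studied for $m$ observations of $n=m^{\nu+o(1)}$ uncorrelated Gaussian assets, $\nu>1$. At most $K\sim\kappa m$ assets may be held, where $0<\kappa<1$. The position limit $b$ satisfies $1/(bm)\to\lambda<\kappa$, and a positive fraction of the assets meets the return target. Write the variance of a portfolio as $m^{-1}(n/m)^{-2\theta}$. We prove that, with high probability, the global optimum has exponent $\theta=\kappa/(1-\kappa)+o(1)$. A greedy algorithm with $O(nm+m^3)$ operations attains, to any fixed accuracy, the smaller exponent $\ln\frac{1-\lambda}{1-\kappa}$. This exponent is optimal in two classes of methods that read $m^{1+o(1)}$ assets, use $o(m)$ matrix-vector products and have unlimited computing power: working-set methods that search exhaustively for $o(m)$ new assets at a time, and first-order methods. All these methods therefore miss the optimum by a power of $n$. For $\lambda=0$, the exact exponent is also determined for every search size proportional to $m$. The impossibility results extend to factor models. They need no complexity assumption, but they concern these classes and not all polynomial-time algorithms.

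*Mathematics subject classification:* 90C26, 90C06, 90C60, 60B20, 91G10.

*Key words:* Sparse portfolio selection, Cardinality constraint, Decomposed strategy, Average-case analysis, Oracle complexity.

## 1. Introduction

A sparse version of the Markowitz model [1] asks for the least risky portfolio with at most $K$ holdings. With a common position limit $b$, this cardinality constrained mean-variance (CCMV) model is

$$
\min_{x\in\mathbb R^n}\ x^\top Qx\quad\text{s.t.}\quad e^\top x=1,\quad R^\top x\ge r,\quad 0\le x\le be,\quad \|x\|_0\le K. \tag{1.1}
$$

Here $e$ is the vector of ones, $R$ is the vector of expected returns and $r$ is the return target. The sample covariance matrix is $Q=A^\top A$, where the column $A_i\in\mathbb R^m$ contains the normalized returns of asset $i$.

Exact methods for (1.1) rest on integer programming [3, 4]. Larger instances are treated by difference-of-convex (DC) algorithms [5], by penalty methods [6], or by decomposition into small subproblems [7]. Ding, Song and Yu [2] combined an inexact proximal DC algorithm with a decomposed strategy. On market data perturbed by Gaussian noise, with $m=240$, $K\le60$ and up to $80000$ assets, their decomposed algorithm runs in less than a second. Its guarantees are local, and the optimal values of these instances are not reported. This leaves two questions. How far from the optimum is a decomposition method? Could a better inner solver, or a better rule for choosing working sets, close the gap?

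Existing theory does not answer them. On one hand, worst-case results give hardness [3, 8, 9], or additive errors of order $1/K$ through approximate Carathéodory theorems [10]. On the instances studied below, the optimal value is far smaller than $1/K$. On the other hand, random instances have been studied for related problems. Volume bounds for sparse approximation appear in [11, 12], and a replica calculation for Gaussian dictionaries appears in [13]. Sparse regression has average-case hardness results based on lattices [14]. Sharp thresholds for restricted classes of algorithms are known for dense submatrices [15, 16] and spin glasses [17], where the gap to the optimum is a constant factor.

We answer both questions for Gaussian data in the regime suggested by [2]: $K/m\to\kappa\in(0,1)$, $1/(bm)\to\lambda\in[0,\kappa)$, and $n$ is a fixed power of $m$ greater than one. A positive fraction of the assets is assumed to meet the return target. Put $N=n/m$, and define the *exponent* $\theta(x)$ of a portfolio by

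$$
x^\top Qx=m^{-1}N^{-2\theta(x)}. \tag{1.2}
$$

A larger exponent means a smaller variance. Let

$$
\theta_{\rm opt}=\frac{\kappa}{1-\kappa},\qquad \theta_{\rm gr}=\ln\frac{1-\lambda}{1-\kappa}=\int_\lambda^\kappa\frac{ds}{1-s}<\theta_{\rm opt}.
$$

For uncorrelated returns of unit variance, the following statements hold with high probability.

1. The global optimum has exponent $\theta_{\rm opt}+o(1)$ (Theorem 2.1).
2. A greedy algorithm attains $\theta_{\rm gr}-\epsilon$ in $O_\epsilon(nm+m^3)$ operations (Theorem 3.1).
3. A working-set method that admits $mN^{\mu+o(1)}$ assets, $o(m)$ at a time, and prices the whole market $o(m)$ times cannot exceed $(1-\mu)\theta_{\rm gr}+\mu\theta_{\rm opt}+\epsilon$ (Theorem 4.1). It may solve its subproblems globally and choose new assets by any score.
4. For $\lambda=\mu=0$, the best exponent of such methods is determined exactly when $\chi m$ assets may be searched for jointly (Theorems 4.1 and 4.2).
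5. A first-order method with $o(m)$ matrix-vector products and $mN^{o(1)}$ column reads cannot exceed $\theta_{\rm gr}+\epsilon$ (Theorem 5.1).

Thus the loss in these classes is polynomial in $n$, and it is not caused by the inner solver. The impossibility results also hold for correlated returns, as specified in Assumption 2.2.

The two exponents have a common explanation. When $k$ assets are already held, $j$ new ones can reduce the standard deviation by a factor of about $N^{j/(m-k-j)}$. Choosing all $K$ assets jointly gives $\theta_{\rm opt}$. Choosing them in small blocks gives the integral $\theta_{\rm gr}$, which starts at $\lambda$ because about $1/b$ assets are needed to invest the budget. The main task is to show that revising earlier choices does not help.

Several tools come from earlier work. The easy half of Theorem 2.1 is a volume argument like those in [11, 12], and the other half uses the spread theorem of [18]. Our algorithm adapts orthogonal matching pursuit [19], with one choice from each group of columns as in [15, 20]. Deleting unselected data is a device from sample compression [21], and conditioning on matrix-vector products is standard in query lower bounds [22].

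Section 2 states the model and finds its optimal value. Section 3 presents the algorithm. Sections 4 and 5 treat working-set and first-order methods, and Section 6 concludes.

We write $\|\cdot\|$ for the Euclidean and operator norms, and $s_{\min}$ for the least singular value. The projections onto a subspace $V$ and its complement are $P_V$ and $P_V^\perp$. The vectors supported on $E$ form $\mathbb R^E$, and $x_E$, $A_E$ denote restrictions. Positive constants $c,C$ may depend on fixed parameters, but not on $m$. "With high probability" (w.h.p.) means with probability tending to one.

## 2. The Gaussian Model and the Optimal Value of the CCMV Problem

### 2.1. Assumptions and basic estimates

**Assumption 2.1.** *As $m\to\infty$,*

$$
K/m\to\kappa\in(0,1),\qquad 1/(bm)\to\lambda\in[0,\kappa),\qquad \ln n/\ln m\to\nu\in(1,\infty).
$$

*The data $R,r$ are deterministic, and at least $cn$ assets, called eligible, satisfy $R_i\ge r$.*

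**Assumption 2.2.** *We have $A=F+G$, where $G$ has independent $\mathcal N(0,1/m)$ entries and $F$ is deterministic. There is a subspace $V_0\subset\mathbb R^m$ of dimension $o(m)$ such that $\|P_{V_0}^\perp Fy\|\le N^{o(1)}\|y\|$ whenever $\|y\|_0\le K$.*

Both assumptions are in force throughout. The case $F=0$, $V_0=\{0\}$ is called the *standard model*.

**Remark 2.1.** In the standard model, $Q$ is the sample covariance of $m+1$ independent observations of uncorrelated normal returns with unit variance. The sample mean is independent of $Q$, so it may serve as $R$ after conditioning. Assumption 2.2 also covers normal returns with covariance $BB^\top+\Psi$, where $B$ has $o(m)$ columns and $I\preceq\Psi\preceq CI$. Write $F=G_1B^\top+G_2(\Psi-I)^{1/2}$ with independent Gaussian matrices $G_1,G_2$, and condition on them. Take $V_0$ to be the range of $G_1$. The second term is bounded as in Lemma 2.1(1) below.

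If a $d\times j$ matrix $H$, $j\le d$, has independent $\mathcal N(0,1/m)$ entries, then by [23] each of the inequalities

$$
\|H\|\le\sqrt{d/m}+\sqrt{j/m}+t,\qquad s_{\min}(H)\ge\sqrt{d/m}-\sqrt{j/m}-t \tag{2.1}
$$

fails with probability at most $e^{-mt^2/2}$. We also use

$$
\binom Lj\le (eL/j)^j\le (L/m)^je^m. \tag{2.2}
$$

**Lemma 2.1.** *Let $c_0=(1-\sqrt\kappa)/3$. There is $\Lambda=N^{o(1)}$, $\Lambda\ge3\sqrt{\ln N}$, such that with probability at least $1-N^{-m}$ the following statements hold for all $|E|\le K$.*

(1) *$\|P_{V_0}^\perp A_E\|\le\Lambda$.*

(2) *At most $C\ln N$ singular values of $G_E$ are smaller than $c_0$.*

*Proof.* For (1), apply (2.1) to $G_E$ with $t=2\sqrt{\ln N}$. For (2), the function $(\sum_i(2c_0-s_i(G_E))_+^2)^{1/2}$ is 1-Lipschitz in the Frobenius norm, and by (2.1) its median is zero. By Gaussian concentration, it exceeds $2\sqrt{\ln N}$ with probability at most $N^{-2m}$. There are at most $mN^Ke^m$ sets $E$, so a union bound proves both statements. □

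**Lemma 2.2.** *Let $H$ be a $d\times j$ matrix, $j\le d\le m$, with independent normal entries of variance $1/m$ and arbitrary means. For $0<t\le1$,*

$$
\mathbb P\big(s_{\min}(H)\le t,\ \|H\|\le\Lambda\big)\le(10\Lambda)^m\,t^{\,d-j}.
$$

*Proof.* The unit sphere has a $t/\Lambda$-net with at most $(3\Lambda/t)^j$ points. On the stated event, some net point $y$ satisfies $\|Hy\|\le2t$. Multiplying the maximal density of $Hy$ by the volume of the ball, we bound this probability by $(2t)^d(em/d)^{d/2}\le(2t)^de^{m/2}$. □

**Lemma 2.3.** *Suppose that products $Ax$ and $A^\top v$ are observed for adaptively chosen vectors, up to an almost surely finite stopping time. Let $U$ and $V$ be the spans of the vectors $x$ and $v$. Given the observations, $A$ has the law of $\bar A+P_V^\perp\widetilde GP_U^\perp$, where $\bar A$ is the conditional mean and $\widetilde G$ is an independent copy of $G$.*

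*Proof.* Given the earlier answers, each new answer is a fixed linear observation of a Gaussian vector. Conditioning on it leaves the orthogonal component unchanged in law. Induction gives the claim. □

### 2.2. The optimal value

We use the following form of the spread theorem [18, Theorem 1.6]. Let $X$ be a random subset of a finite ground set, with $|X|\le j$ and $\mathbb P(S\subset X)\le\rho^{|S|}$ for all $S$. Sample each ground element independently with probability $C\rho\ln j$, where $C$ is universal and $j\ge2$. Then, with probability at least $1/2$, the sample contains a set in the support of $X$. By repetition, this holds w.h.p. if $C$ is replaced by a quantity tending to infinity.

**Proposition 2.1.** *Let $j/m\to\iota$ and $d/m\to\delta$, where $0<\iota<\delta$ and $d\le m$. Fix $\eta\in(0,1]$ and $0<\Delta<\iota/(\delta-\iota)$. Consider $j$ groups, each consisting of $g\ge cN$ independent $\mathcal N(0,I_d/m)$ vectors. W.h.p. there are a matrix $H$ with one column from each group and a vector $w\in[1,1+\eta]^j$ such that*

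$$
\|Hw\|\le2N^{-\Delta}\|w\|.
$$

*Proof.* Put $\varepsilon=N^{-\Delta}$, $\xi\sim\mathcal N(0,I_d/m)$ and $p=\mathbb P(\|\xi\|\le\varepsilon)$. A change of variables gives

$$
\mathbb P(\|\xi\|\le a\varepsilon)\le a^dp\qquad(a\ge1). \tag{2.3}
$$

Taking $a=2/\varepsilon$ yields $p\ge\frac12(\varepsilon/2)^d$.

We first construct a distribution on solutions. Draw $w$ uniformly from $[1,1+\eta]^j$. Then draw a Gaussian matrix $H$ conditioned on $\|Hw\|\le\varepsilon\|w\|$, an event of probability $p$ for every $w$. The restriction of $H$ to $w^\perp$ is still Gaussian. By (2.1), with probability at least $1/2$, we have $\|H\|\le3$ and the second least singular value of $H$ is at least $c$. Let $\pi$ be the law of $H$ conditioned on these two properties. For $S\subset\{1,\dots,j\}$, let $f_S$ be the density of $H_S$ under $\pi$ with respect to the Gaussian law.

If $H$ has these two properties, every $w$ in the cube with $\|Hw\|\le\varepsilon\|w\|$ lies within $C\varepsilon\sqrt j$ of a fixed line. Such vectors fill a fraction at most $e^{O(m)}\varepsilon^{j-1}$ of the cube. This bounds the full density, and hence every marginal density:

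$$
f_S\le e^{O(m)}\varepsilon^{j-1}/p\le N^{\Delta(d-j)+o(m)}. \tag{2.4}
$$

For $|S|=i<j$ there is a second bound. Given $H_S$, the vector $Hw$ is a translate of $\|w_{S^c}\|\xi$. A translation cannot increase the Gaussian measure of a centered ball, so (2.3) gives

$$
f_S\le2\max_w\Big(\frac{\|w\|}{\|w_{S^c}\|}\Big)^d\le2\exp\Big(\frac{2di}{j-i}\Big). \tag{2.5}
$$

Choose $\sigma\in(0,1)$ with $\Delta(\delta-\iota)<(1-\sigma)^2\iota$. Use (2.5) for $1\le i\le(1-\sigma)j$ and (2.4) for larger $i$. We obtain $f_S\le N^{(1-\sigma)|S|}$ for all $S$.

Partition $\mathbb R^d$ by a fine quantile grid into $L\ge g$ cells of equal Gaussian measure. We may require every cell meeting the ball of radius 3 to have diameter at most $\varepsilon/\sqrt j$. The cells containing the columns of $H\sim\pi$ form a random subset of $\{1,\dots,j\}\times\{1,\dots,L\}$, and it satisfies the spread condition with $\rho=N^{1-\sigma}/L$.

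Draw a Poisson number of vectors, with mean $g/2$, in each group. W.h.p. none of these numbers exceeds $g$. The cells are hit independently with probability at least $g/(4L)$, and $g/(N^{1-\sigma}\ln j)\to\infty$. By the spread theorem, w.h.p. some choice of columns lies in the same cells as a solution. The two matrices differ by at most $\varepsilon$ in operator norm, which proves the claim. □

**Theorem 2.1.** *For every $\epsilon>0$, w.h.p. all feasible portfolios satisfy $\theta(x)\le\theta_{\rm opt}+\epsilon$. In the standard model, the optimal value of (1.1) is w.h.p.*

$$
m^{-1}N^{-2\kappa/(1-\kappa)+o(1)}.
$$

*Proof.* Let $\Delta=\theta_{\rm opt}+\epsilon$. On the event of Lemma 2.1, the probability that $s_{\min}(P_{V_0}^\perp A_E)\le N^{-\Delta}$ for some $|E|=K$ is at most $N^{K-\Delta(m-K)+o(m)}$, by Lemma 2.2 and (2.2). This tends to zero. Since $m\|x\|^2\ge1$ for feasible $x$, the first statement follows.

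For the second, divide the eligible assets into $K$ groups. Apply Proposition 2.1 with $j=K$, $d=m$ and $\eta$ so small that $(1+\eta)\lambda<\kappa$. The portfolio $x=w/e^\top w$ is feasible for large $m$, and $\theta(x)\ge\Delta-o(1)$ for any fixed $\Delta<\theta_{\rm opt}$. □

## 3. A Decomposed Greedy Algorithm with Corrections

This section concerns the standard model. Divide the eligible assets into $K$ groups of equal size $g\asymp N$, discarding any remainder. We build an unnormalized portfolio $z\ge0$ and call $h=Az$ its residual. The weights already assigned can be adjusted to cancel part of the noise brought in by new assets. We must do this without violating $0\le x\le be$.

### 3.1. The correction step

Let $E$ be a set of held assets whose weights may be adjusted. Let $\mathcal L_0\subset\mathbb R^E$ be spanned by the right singular vectors of $A_E$ with singular values at least $c_0$. Define

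$$
\mathcal L=\{y\in\mathcal L_0:\langle Ay,h\rangle=0\},\qquad \Pi=P_{A\mathcal L}^\perp. \tag{3.1}
$$

Then $\Pi h=h$. For a vector $u$ of new weights, the *correction* is the unique $y\in\mathcal L$ with $Ay=-(I-\Pi)Au$. It satisfies

$$
A(z+u+y)=h+\Pi Au. \tag{3.2}
$$

**Lemma 3.1.** *Suppose that $u$ has at most $K$ nonzero entries, all in groups not used before, and depends on those groups only through the vectors $\Pi A_i$. Then w.h.p.*

$$
\operatorname{rank}\Pi=m-|E|+O(\ln N),\qquad \|y\|_\infty\le N^{o(1)}\|u\|_\infty.
$$

*Proof.* The rank follows from Lemma 2.1(2). Given $u$ and the earlier groups, $(I-\Pi)Au$ is centered Gaussian with covariance $\|u\|^2(I-\Pi)/m$. Since $\|Ay\|\ge c_0\|y\|$ on $\mathcal L$, each coordinate of $y$ is centered Gaussian with standard deviation at most $\|u\|/(c_0\sqrt m)\le\|u\|_\infty/c_0$. A union bound gives $\|y\|_\infty\le C\sqrt{\ln m}\,\|u\|_\infty$. □

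### 3.2. The algorithm and its exponent

**Algorithm 3.1.** Decomposed greedy algorithm for (1.1)

**Step 0.** Give $\eta\in(0,\kappa-\lambda)$ and an integer $D\ge1$. Put $k_0=\lceil(\lambda+\eta)m\rceil$ and $k_l=k_0+\lfloor l(K-k_0)/D\rfloor$. In phase 0, give weight one to the first asset of each of the groups $1,\dots,k_0$. Call this vector $z$, and set $l=1$.

**Step 1.** Let $E$ consist of the assets chosen in phases $0,\dots,l-2$. Set $h=Az$ and $u=0$, and compute $\mathcal L,\Pi$ from (3.1).

**Step 2.** Process the groups $k_{l-1}+1,\dots,k_l$ in packets of $\lceil m/\ln^2m\rceil$ groups, the last packet possibly being smaller. For each packet:

- choose from each group the asset with the least $\langle A_i,h\rangle$;
- let $a$ be the sum of the vectors $\Pi A_i$ of the chosen assets, and let $t$ minimize $\|h+ta\|$ over $[0,1]$;
- set $u_i=t$ for these assets, and set $h:=h+ta$.

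**Step 3.** Compute the correction $y$ of $u$ and set $z:=z+u+y$. If $l=D$, return $x=z/e^\top z$. Otherwise set $l:=l+1$ and go to **Step 1**.

**Theorem 3.1.** *In the standard model, for every $\epsilon>0$ there are $\eta$ and $D$ such that Algorithm 3.1 w.h.p. returns a feasible portfolio with $\theta(x)\ge\theta_{\rm gr}-\epsilon$. It can be implemented with $O(\ln^2m)$ products $A^\top v$ and $K$ column reads. Alternatively, it needs $O(nm+Dm^3)$ operations, counting $O(m^3)$ for a singular value decomposition.*

*Proof.* There are $O(\ln^2m)$ packets, and each group is scanned once. This gives the costs.

Put $\varrho=\|h\|/\sqrt m$, and let $\varrho_l$ be its value after phase $l$. By Step 2 and (3.2), $\varrho$ never increases. W.h.p. $\varrho_0\le2$.

Consider a packet of $p$ groups. Let $v=h/\|h\|$ and $d=\operatorname{rank}\Pi$, and write $\langle a,v\rangle=-p\zeta/\sqrt m$. Given the past, $\zeta$ is an average of maxima of $g$ independent standard normal variables. The components orthogonal to $v$ are independent of the selection. Hence w.h.p., for all packets,

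$$
\sqrt{(2-o(1))\ln N}\le\zeta\le2\sqrt{\ln n},\qquad m\|a\|^2=p^2\zeta^2+p\chi^2_{d-1}=(1+o(1))pd.
$$

The unconstrained minimizer of $\|h+ta\|$ is therefore

$$
t^*=p\zeta\varrho/\|a\|^2=(1+o(1))\zeta\varrho\,m/d.
$$

We distinguish two cases.

(1) If $t^*\le1$, the packet multiplies $\varrho^2$ by $1-(1+o(1))p\zeta^2/d$.

(2) If $t^*>1$, then $\|h+a\|^2\le\|h\|^2-p\zeta\varrho$. Thus $\varrho$ decreases by at least $p\zeta/(2m)$. Since $\varrho_0\le2$, such packets contain only $o(m)$ groups in total.

With $k_{-1}=0$, these two cases and Lemma 3.1 give

$$
\varrho_l\le\varrho_{l-1}N^{-(k_l-k_{l-1})/(m-k_{l-2})+o(1)}. \tag{3.3}
$$

It remains to check feasibility. The weights assigned in phase $l$ lie in $[\varrho_l/2,1]$. For $l\ge1$ they are also at most $N^{o(1)}\varrho_{l-1}$. By Lemma 3.1 and (3.3), the correction in phase $l\ge2$ satisfies

$$
\|y\|_\infty\le N^{o(1)}\varrho_{l-1}\le N^{-c}\varrho_{l-2}.
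$$

It affects only assets whose assigned weights are at least $\varrho_{l-2}/2$. Hence every weight changes by a factor $1+o(1)$. It follows that $0\le z_i\le1+o(1)$ and $e^\top z\ge(1-o(1))k_0$, so $0\le x_i\le b$ for large $m$. The return constraint holds because all chosen assets are eligible.

Finally, $m\,x^\top Qx=O(\varrho_D^2)$, so

$$
\theta(x)\ge\sum_{l=1}^D\frac{k_l-k_{l-1}}{m-k_{l-2}}-o(1).
$$

Letting $m\to\infty$, then $D\to\infty$, and then $\eta\to0$, this sum tends to $\theta_{\rm gr}$. □

## 4. The Limits of Working-Set Methods

### 4.1. The class of methods

A *working-set method* knows all the data except $G$. It may be randomized and has unlimited computing power. Initially no asset is admitted. The method takes finitely many steps of two kinds, each chosen from the earlier answers.

- **Screening.** It specifies a measurable score $\phi(J,A_J)\in[-\infty,\infty)$ for the sets $J$ of at most $q$ assets not yet admitted, including the empty set. A set with the highest score is admitted, and its columns are revealed. Ties are broken in a fixed order.
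- **Pricing.** It specifies $v\in\mathbb R^m$ and receives $A^\top v$.

The output is supported on admitted assets. Let $M$ bound the total number of admitted assets and $T$ the number of pricing steps. The number of screening steps is unrestricted.

**Remark 4.1.** The decomposed algorithm of [2, Algorithm 5.1] belongs to this class with $q=1$. Each outer iteration prices the residual $Ax$ once, and $M$ is the size of the union of its working sets. This remains true with a global inner solver. The class also contains forward selection, column generation, and local search that takes the best exchange involving up to $q$ new assets. Algorithm 3.1 belongs to it with $q=1$, $M=K$ and $T=0$.

Define $\Theta(0)=\theta_{\rm gr}$ and, for $0<\chi\le\kappa$,

$$
\Theta(\chi)=\sup\Big\{\sum_{l=1}^D\frac{s_l-s_{l-1}}{1-s_l}\ :\ D\ge1,\ 0=s_0<\dots<s_D\le\kappa,\ s_l-s_{l-1}\le\chi\Big\}. \tag{4.1}
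$$

Clearly $\Theta(\kappa)=\theta_{\rm opt}$. For $\chi<\kappa$ we have $\Theta(\chi)<\theta_{\rm opt}$, because every interval meeting $[0,(\kappa-\chi)/2]$ ends at or before $(\kappa+\chi)/2<\kappa$.

### 4.2. The impossibility theorem

**Theorem 4.1.** *Let $\chi\in[0,\kappa]$ and $\mu\in[0,1]$. Suppose that*

$$
q\le(\chi+o(1))m,\qquad M\le mN^{\mu+o(1)},\qquad T=o(m).
$$

*For every $\epsilon>0$ there is $c>0$ such that, for large $m$, a working-set method returns a feasible $x$ with*

$$
\theta(x)>(1-\mu)\Theta(\chi)+\mu\,\theta_{\rm opt}+\epsilon
$$

*with probability at most $N^{-cm}$.*

We may fix the random seed of the method. We may also assume that it halts rather than exceed its budgets, whatever answers it receives.

The proof counts ordered families of nearly dependent blocks. Fix positive integers $j_1,\dots,j_D$, with partial sums $k_l\le K$, and numbers $\Delta_1,\dots,\Delta_D\ge0$. Consider admitted sets $J_1,\dots,J_D$ with $|J_l|=j_l$, where all of $J_l$ is admitted at later steps than all of $J_{l-1}$. Let $\tau_l$ be the step at which the last asset of $J_{l-1}$ is admitted, with $\tau_1=0$. Let $\Pi_l$ project onto the orthogonal complement of the span of

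- the subspace $V_0$;
- the pricing vectors used through step $\tau_l$;
- the columns in $J_1\cup\dots\cup J_{l-1}$.

We call $(J_1,\dots,J_D)$ a *chain* if, for every $l$ with $\Delta_l>0$,

$$
s_{\min}(\Pi_lA_{J_l})\le N^{-\Delta_l},\qquad\|\Pi_lA_{J_l}\|\le\Lambda. \tag{4.2}
$$

**Proposition 4.1.** *Under the hypotheses of Theorem 4.1, for bounded $D$ and bounded $\Delta_l$, the expected number of chains is at most*

$$
N^{\sum_l\min\{\mu j_l,\ j_l-\Delta_l(m-k_l)\}+o(m)}.
$$

*Proof.* For a set $B$ of assets, let $\mathcal R(B)$ be the run in which screening considers only sets disjoint from $B$. Pricing still covers all assets. Let $X_l(B)$ count the chains of length $l$ in this run, and put $\Phi_l=\max_B\mathbb EX_l(B)$ and $\Phi_0=1$. At most $M$ assets are admitted, so (2.2) gives

$$
\Phi_l\le N^{\mu j_l+o(m)}\Phi_{l-1}. \tag{4.3}
$$

This suffices if $\Delta_l=0$.

Suppose that $\Delta_l>0$, and fix the set $J_l$. If $(J_1,\dots,J_l)$ is a chain of $\mathcal R(B)$, no asset of $J_l$ is admitted through step $\tau_l$. Removing candidates that did not win does not change a winner. By induction on the steps, $\mathcal R(B\cup J_l)$ therefore agrees with $\mathcal R(B)$ through step $\tau_l$. In particular, $(J_1,\dots,J_{l-1})$ is a chain of $\mathcal R(B\cup J_l)$, with the same projection $\Pi_l$.

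The run $\mathcal R(B\cup J_l)$ observes $A_{J_l}$ only through pricing. Fix $(J_1,\dots,J_{l-1})$, and condition on all columns outside $J_l$ and on this run through step $\tau_l$, when that step is finite. This determines $\Pi_l$ and whether $(J_1,\dots,J_{l-1})$ is a chain. By Lemma 2.3, $\Pi_lA_{J_l}$ is a shifted Gaussian matrix on the range of $\Pi_l$, whose dimension is at least $m-k_{l-1}-o(m)$. By Lemma 2.2, (4.2) has conditional probability at most $N^{-\Delta_l(m-k_l)+o(m)}$.

Summing over the earlier blocks and over $J_l$, we obtain

$$
\mathbb EX_l(B)\le N^{-\Delta_l(m-k_l)+o(m)}\sum_{J_l}\mathbb EX_{l-1}(B\cup J_l)\le N^{j_l-\Delta_l(m-k_l)+o(m)}\Phi_{l-1}.
$$

At each $l$, use the better of this bound and (4.3). □

*Proof of Theorem 4.1.* Fix a small $\eta>0$. Consider all $D\le2/\eta+1$, all block sizes, and all $\Delta_l\in m^{-1}\mathbb Z\cap[0,3/(1-\kappa)]$. There are $m^{O(1)}$ such choices. By Proposition 4.1 and Markov's inequality, except with probability $N^{-\eta m/2}$, every chain satisfies

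$$
\sum_l\big[\Delta_l(m-k_l)-(1-\mu)j_l\big]_+\le\mu K+\eta m.
$$

Consequently, for every $l_0$,

$$
\sum_{l\ge l_0}\Delta_l\le(1-\mu)\sum_{l\ge l_0}\frac{j_l}{m-k_l}+\frac{\mu K+\eta m}{m-K}. \tag{4.4}
$$

Assume also the event of Lemma 2.1.

Order the support of the output $x$ by admission time. Pack it greedily into consecutive blocks $J_1,\dots,J_D$ of size at most $(\chi+\eta)m$, never separating assets admitted at the same step. Two consecutive blocks contain more than $\eta m$ assets, so $D\le2/\eta+1$.

For each block, choose the largest grid value $\Delta_l$ for which (4.2) holds, or zero if there is none. The blocks then form a chain. By (4.4), no $\Delta_l$ is the largest point of the grid. Hence

$$
s_{\min}(\Pi_lA_{J_l})\ge N^{-\Delta_l-1/m}.
$$

Put $\omega_l=\|x_{J_l\cup\dots\cup J_D}\|$ and $\omega_{D+1}=0$. The projection $\Pi_l$ annihilates the earlier blocks, so

$$
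N^{-\Delta_l-1/m}\|x_{J_l}\|\le\|\Pi_lAx_{J_l}\|\le\|Ax\|+\Lambda\omega_{l+1}.
$$

This implies

$$
\omega_l+\|Ax\|\le N^{\Delta_l+o(1)}\big(\omega_{l+1}+\|Ax\|\big). \tag{4.5}
$$

Let $l_0$ be the first index with $k_{l_0}\ge(1-\eta)/b$. It exists because a feasible portfolio has at least $1/b$ holdings. The earlier blocks carry weight less than $1-\eta$, so $\omega_{l_0}\ge\eta/\sqrt K$. Iterating (4.5) from $l_0$ gives

$$
\theta(x)\le\sum_{l\ge l_0}\Delta_l+o(1).
$$

The sum on the right of (4.4) is an upper Riemann sum of $1/(1-s)$ with mesh at most $\chi+\eta$. If $\chi=0$, its left endpoint is at least $(1-\eta)\lambda-\eta-o(1)$, so it is at most $\theta_{\rm gr}+O(\eta)$. If $\chi>0$, include the earlier blocks and rescale the partition by a factor $1-O(\eta)$. The sum is then at most $\Theta(\chi)+O(\eta)$. Choosing $\eta$ small proves the theorem. □

**Corollary 4.1.** *In the standard model, let a working-set method satisfy the hypotheses of Theorem 4.1 with $\chi<\kappa$ and $\mu<1$. W.h.p., if its output is feasible, its variance exceeds the optimal value by a factor at least*

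$$
N^{2(1-\mu)(\theta_{\rm opt}-\Theta(\chi))-o(1)}.
$$

*For $\chi=\mu=0$, the best attainable exponent is exactly $\theta_{\rm gr}$.*

*Proof.* Combine Theorems 2.1, 3.1 and 4.1. □

**Remark 4.2.** The analysis in [2] assumes $b\ge1/K$. In the standard model, the slack in this inequality does not affect the optimal exponent, as long as $\lambda<\kappa$. It does determine what the methods with $\chi=\mu=0$ can achieve, since $\theta_{\rm gr}\to0$ as $\lambda\uparrow\kappa$.

### 4.3. The exact benefit of searching for many assets at once

**Theorem 4.2.** *Consider the standard model with $\lambda=0$, and let $0<\chi\le\kappa$. For every $\epsilon>0$ there is a working-set method with $q\le\chi m$, $M\le K$ and $T=0$ that w.h.p. returns a feasible portfolio with $\theta(x)\ge\Theta(\chi)-\epsilon$.*

*Proof.* Take a partition in (4.1) whose sum exceeds $\Theta(\chi)-\epsilon/2$, with mesh less than $\chi$ and $s_D<\kappa$. Put $k_l=\lfloor s_lm\rfloor$. Choose $0<\Delta_l<(s_l-s_{l-1})/(1-s_l)$ with $\sum_l\Delta_l>\Theta(\chi)-\epsilon/2$. Phase $l$ uses the groups $k_{l-1}+1,\dots,k_l$. Define $\varrho_l$ as in Section 3, with $\varrho_0=1$.

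In phase 1, Proposition 2.1 gives weights in $[1,2]$ with $\varrho_1\le CN^{-\Delta_1}$.

In phase $l\ge2$, let $E$ be the whole current support, define $\Pi$ by (3.1), and put $v=h/\|h\|$. In each group, retain the assets with $\langle A_i,v\rangle\le-1/\sqrt m$. W.h.p. at least $g/10$ remain in every group. Their projections under $\Pi-vv^\top$ are independent Gaussian vectors in dimension $(1-s_{l-1}+o(1))m$. Proposition 2.1 gives a vector $w$, with one weight in $[1,2]$ from each group, such that

$$
\|(\Pi-vv^\top)Aw\|\le2N^{-\Delta_l}\|w\|.
$$

A minimizer of the corresponding ratio is found by one screening step, and it depends only on the vectors $\Pi A_i$.

The number $t=-\langle Aw,v\rangle$ lies between $c\sqrt m$ and $2\Lambda\sqrt m$. Set $u=(\|h\|/t)w$ and apply the correction. By (3.2), the component along $v$ cancels, and $\varrho_l\le CN^{-\Delta_l}\varrho_{l-1}$. The new weights lie between $\varrho_{l-1}/(2\Lambda)$ and $C\varrho_{l-1}$.

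By Lemma 3.1, the correction has entries of size at most $N^{o(1)}\varrho_{l-1}$. Every earlier weight is at least $N^{-o(1)}\varrho_{l-2}$, so it changes by a factor $1+o(1)$. Thus $z\ge0$, and $x=z/e^\top z$ has entries $O(1/m)$. Since $bm\to\infty$, this portfolio is feasible. Its exponent is at least $\sum_l\Delta_l-o(1)$. □

## 5. The Limits of First-Order Methods

Section 4 does not cover methods that evaluate gradients at dense portfolios. We now allow such evaluations in place of screening.

A *first-order method* knows all the data except $G$, may be randomized, and has unlimited computing power. It learns $A$ through at most $T$ adaptively chosen products $Ax$ or $A^\top v$, and by reading at most $M$ columns. A gradient of the objective costs two products. Examples are projected gradient methods and the penalty method of [6], with step sizes fixed in advance.

**Theorem 5.1.** *Suppose that $T=o(m)$ and $M\le mN^{o(1)}$. For every $\epsilon>0$ there is $c>0$ such that, for large $m$, a first-order method returns a feasible $x$ with $\theta(x)\ge\theta_{\rm gr}+\epsilon$ with probability at most $N^{-cm}$.*

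By Theorem 3.1, the exponent is sharp in the standard model. The order of $T$ is also sharp, since $m$ products determine $A$.

*Proof.* Fix the random seed, and let the method finish by reading the at most $K$ columns in its output. Assume the event of Lemma 2.1 and suppose that the output is feasible with $\theta(x)\ge\theta_{\rm gr}+\epsilon$. Put

$$
z=mx,\qquad I(s)=\{i:z_i\ge N^{-s}\}.
$$

*Step 1: a range of scales containing few weights.* Let $\gamma=\epsilon/(2\theta_{\rm gr}+2\epsilon)$ and $\Delta=(\theta_{\rm gr}+\epsilon)/(D+1)$, where $D$ is a large constant. The assets outside $I(\Delta)$ carry weight $o(1)$ in $x$. Thus $|I(\Delta)|\ge(\lambda-o(1))m$, and

$$
\sum_{l=1}^D\ln\frac{m-|I(l\Delta)|}{m-|I((l+1)\Delta)|}\le\theta_{\rm gr}+o(1)=(1-2\gamma)(D+1)\Delta+o(1).
$$

Take a smallest term. If $D$ is large, then $\Delta\le\gamma/2$, and there is $s\in\{\Delta,\dots,D\Delta\}$ such that $I=I(s)$ and $I'=I(s+\Delta)$ satisfy

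$$
|I'\setminus I|\le(1-\gamma)\Delta(m-|I'|). \tag{5.1}
$$

Since $s+\Delta\le\theta(x)$, Lemma 2.1 also gives

$$
\|P_{V_0}^\perp Az_{I'}\|\le\sqrt m\,N^{-s-\Delta+o(1)}. \tag{5.2}
$$

*Step 2: separating the assets discovered last.* Fix $\sigma=\gamma\Delta(1-\kappa)/16$. After $t$ queries, let $W_t$ be the set of columns read. Let $U_t$ and $V_t$ be the spans of the vectors used in products with $A$ and $A^\top$, respectively.

A *container at time $t$* is a union $X_1\cup X_2$, with $|X_1|,|X_2|\le m$, where

$$
X_1\subset W_t,\qquad X_2=\{i\notin W_t:u_i\ge N^{-s}/2\}\quad\text{for some }u\in U_t.
$$

These containers are determined by the first $t-1$ answers. The sets $X_2$ form a class of VC dimension at most $T$, so there are at most $(n+1)^T$ of them by the Sauer–Shelah lemma. With (2.2), this shows that there are $N^{o(m)}$ containers at each time.

Start with $J=I$, and put $k=\lceil\sigma m/2\rceil$. While $|J|>2\sigma m$, find the first time at which a container meets $J$ in at least $k$ elements, and remove $k$ such elements from $J$. Such a time exists because the output is eventually read. The times are nondecreasing, and there are at most $2/\sigma$ removals. Let $t$ be the last of these times, or $t=1$ if nothing is removed. Put

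$$
E=I\setminus J,\qquad J'=I'\setminus E,\qquad U=U_{t-1}+\mathbb R^{W_{t-1}\cup E}.
$$

The set $E$ is determined by the first $t-1$ answers and a *description*. The description lists $s$ and, for each removal, its time, the index of its container and the subset removed. There are $N^{o(m)}$ descriptions.

We claim that

$$
\|P_U^\perp z_{J'}\|=\operatorname{dist}(z_{I'},U)\ge\tfrac14\sqrt{\sigma m}\,N^{-s}. \tag{5.3}
$$

If nothing was removed, then $U=\{0\}$ and $\|z_{I'}\|\ge\sqrt m/2$, so the claim holds.

Otherwise $|J|>\sigma m$, and no container at time $t-1$ meets $J$ in $k$ elements. If (5.3) failed, some $u\in U_{t-1}$ would differ from $z_{I'}$ by at least $N^{-s}/2$ on at most $\sigma m/4$ coordinates outside $W_{t-1}\cup E$. Its set $X_2$ would have size at most $K+\sigma m/4\le m$. Together with $X_1=J\cap W_{t-1}$, it would contain all but $\sigma m/4$ elements of $J$. This is a contradiction, and (5.3) follows.

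*Step 3: a union bound.* Fix a description. Condition on the first $t-1$ answers, which determine $E$, and then on $A_E$. Lemma 2.3 gives

$$
A=\bar A+P_{V_{t-1}}^\perp\widetilde GP_U^\perp.
$$

Consider any set $J'$ disjoint from $E$, of size $j$, such that $k'=|E|+j\le K$ and

$$
j\le(1-\gamma)\Delta(m-k')+2\sigma m. \tag{5.4}
$$

The set constructed above has these properties, by (5.1). Let $\Pi$ project onto the orthogonal complement of

$$
V_0+V_{t-1}+A\mathbb R^E+\bar A\mathbb R^{J'}.
$$

Its rank is at least $m-k'-o(m)$, which exceeds $j$ when $D$ is large. For the set constructed above,

$$
\Pi Az_{I'}=\Pi\widetilde GP_U^\perp z_{J'}.
$$

By (5.2) and (5.3), the restriction of $\Pi\widetilde G$ to $P_U^\perp\mathbb R^{J'}$ must then have least singular value at most $N^{-\Delta+o(1)}$.

For a fixed $J'$, this restriction is a Gaussian matrix with at most $j$ columns. By Lemma 2.2 and (2.1), the event has probability at most

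$$
N^{-\Delta(m-k'-j)+o(m)}+N^{-2m}.
$$

There are at most $N^{j+o(m)}$ sets of size $j$. By (5.4) and $\Delta\le\gamma/2$,

$$
(1+\Delta)j-\Delta(m-k')\le-\tfrac\gamma2\Delta(m-K)+4\sigma m\le-(4\sigma-o(1))m.
$$

Summing over $J'$ and the $N^{o(m)}$ descriptions proves the theorem. □

## 6. Conclusions

For uncorrelated Gaussian data with $K$ proportional to $m$ and polynomially many assets, the CCMV model has two distinct exponents. The global optimum has exponent $\kappa/(1-\kappa)$. Working-set methods with $q=o(m)$ and first-order methods, when limited to $m^{1+o(1)}$ assets and $o(m)$ products, have best exponent $\ln\frac{1-\lambda}{1-\kappa}$. One greedy algorithm attains it in both classes. With $o(m)$ pricing steps, a working-set method can approach the optimal exponent only by admitting $n^{1-o(1)}$ assets or by searching for almost $K$ assets jointly.

The results have several limits. They concern in-sample variance and are asymptotic, so they give no numerical bound for the instances in [2]. The attainability results are proved only in the standard model. Theorem 4.1 is shown to be sharp for $\chi=\mu=0$, for $\lambda=\mu=0$, and for $\mu=1$; the other cases remain open. We do not know whether a polynomial-time algorithm outside the two classes can exceed $\theta_{\rm gr}$.
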